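# A note on the convergence rate of a resampling estimator of the density at a quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farah, Latouche and Bouaziz (2025) bounded the error of a resampling estimator of the density at a quantile, for right-censored data, in terms of the standard deviation $\sigma_n$ of its Gaussian perturbations. We give a short proof of their bound. As the number of perturbations grows, the estimator becomes a kernel smoother centered at the estimated quantile. We handle this random center with one weighted martingale, Doob's inequality and an integration by parts, and we use no empirical process theory. The argument covers every sequence $\sigma_n=o(\sqrt n)$, and we show that the original bound holds exactly when $\sigma_n\sqrt n$ stays away from zero.

## 1 Introduction

The asymptotic variance of a sample quantile involves the density at that quantile, so standard errors and Wald tests require an estimate of this density. Classical estimates use spacings of order statistics (Bloch and Gastwirth, 1968) or kernel smoothing. Under censoring, kernel estimators have been analyzed at a fixed point by martingale methods (Ramlau-Hansen, 1983) and uniformly over intervals (Diehl and Stute, 1988).

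Another approach perturbs the estimated quantile $\hat q$ by Gaussian noise and regresses the resulting values of the Kaplan–Meier estimator on the noise. Zeng and Lin (2008) proposed such regressions for nonsmooth estimating functions, and Lin et al. (2015) used them for quantiles of censored data. Chiou et al. (2012) pointed out that the method is an empirical version of the induced smoothing of Brown and Wang (2005).

Farah et al. (2025) let the standard deviation $\sigma_n$ of the noise depend on the sample size. Their main result, Proposition 3.2 of their paper, is the error bound (2) below. Their proof, the only one we know of, splits the error into four terms by a Taylor expansion. Three are treated with Gaussian moment and tail estimates. The fourth requires a martingale representation, several further expansions, and a Donsker argument for a normalized class of functions that depends on $n$.

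The difficulty is that the estimator uses a window of width $h=\sigma_n/\sqrt n$ around the random point $\hat q$. When $\sigma_n\to0$, this point typically lies many window widths from the true quantile, so results at a fixed point do not apply. Uniform bounds over an interval lose a factor $\sqrt{\log(1/h)}$, which (2) does not allow.

We avoid both problems by measuring the distance from $t$ to $\hat q$ by $|\hat F(t-)-p|$, where $\hat F$ is the Kaplan–Meier estimator and $p$ is the order of the quantile. Unlike $|t-\hat q|$, this quantity is known just before time $t$, so it can serve as a weight in a martingale integral. Weighting a martingale and then integrating by parts is a classical route to inequalities of the type of Hájek and Rényi (1955) and Birnbaum and Marshall (1961). Gill (1983) used it for the Kaplan–Meier estimator. Our contribution is the choice of the weight, together with the observation that the cost of removing it is bounded in terms of the estimator itself.

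Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. Complete proofs are in the Supplemental material that follows.

## 2 Methods

### 2.1 Preliminaries

The event time $\tilde T$ has distribution function $F$ and density $f$, and it is independent of the censoring time $C$. The law of $C$ need not be continuous, and $C=+\infty$ gives uncensored data. The data are $n$ independent copies $(T_i,\Delta_i)$ of $T=\min(\tilde T,C)$ and $\Delta=\mathbb 1_{\tilde T\le C}$. Put
$$
\bar N(t)=\sum_{i=1}^n\mathbb 1_{T_i\le t,\,\Delta_i=1},\qquad \bar Y(t)=\sum_{i=1}^n\mathbb 1_{T_i\ge t},\qquad H(t)=\mathbb P[T\ge t].
$$
Writing $g_-(t)=g(t-)$, the Kaplan–Meier estimator $\hat F$ is the right-continuous step function that starts from $0$ and satisfies
$$
d\hat F=(1-\hat F_-)\,d\bar N/\bar Y .
$$
For a fixed $p\in(0,1)$, let $q=\inf\{t:F(t)\ge p\}$ and $\hat q=\inf\{t:\hat F(t)\ge p\}$.

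Farah et al. (2025) assume that $f(q)>0$, that $f$ is bounded and differentiable near $q$, and that $H(q+\tau)>0$ for some $\tau>0$. After decreasing $\tau$, these conditions give a constant $L$ such that
$$
H(q+\tau)>0,\qquad f(t)\ge \frac{f(q)}2>0,\qquad |f(t)-f(q)|\le L|t-q|\quad\text{for }|t-q|\le\tau. \tag{1}
$$
We assume only (1).

### 2.2 Resampling procedure

Let $\varepsilon_1,\dots,\varepsilon_B$ be independent $\mathcal N(0,\sigma_n^2)$ variables, independent of the data, with $\sigma_n>0$. Set $\hat Y_b=\sqrt n\,(\hat F(\hat q+\varepsilon_b/\sqrt n)-p)$. The estimate of $f(q)$ is the least squares slope $\sum_b\varepsilon_b\hat Y_b/\sum_b\varepsilon_b^2$. By the law of large numbers, applied conditionally on the data, it converges as $B\to\infty$ to
$$
\bar f_n=\frac1{\sigma_n^2}\,\mathbb E[\varepsilon_b\hat Y_b\mid T_{1:n},\Delta_{1:n}].
$$
We set $\bar f_n=0$ if $\hat q=+\infty$. The probability of this event tends to zero by Lemma A.1.

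## 3 Theoretical results

The bound of Farah et al. (2025), stated for $n\to\infty$ and $\sigma_n/\sqrt n\to0$, is
$$
|\bar f_n-f(q)|\le O_{\mathbb P}(n^{-1/2})+O_{\mathbb P}(\sigma_n/\sqrt n)+\sigma_n^{-1/2}O_{\mathbb P}(n^{-1/4})+\sigma_n^{1/2}O_{\mathbb P}(n^{-3/4}). \tag{2}
$$

We first rewrite $\bar f_n$. Let $\varphi$ be the standard Gaussian density and, when $\hat q<\infty$, put
$$
h=\frac{\sigma_n}{\sqrt n},\qquad k(t)=\frac1h\,\varphi\Big(\frac{t-\hat q}h\Big).
$$
Since $\varphi'(z)=-z\varphi(z)$, the substitution $t=\hat q+hz$ gives
$$
\bar f_n=\frac1h\int z\varphi(z)\big(\hat F(\hat q+hz)-p\big)\,dz=\int(-k')(\hat F-p)\,dt .
$$
Both $-k'$ and $\hat F-p$ are negative before $\hat q$ and nonnegative from $\hat q$ on. This gives the first equality below. The second is an integration by parts, that is, the identity of Stein (1981).

**Proposition 3.1.** *If $\hat q<\infty$, then*
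$$
\bar f_n=\int|k'|\,|\hat F-p|\,dt=\int k\,d\hat F. \tag{3}
$$

Both expressions are used in the proof of the main result.

**Proposition 3.2.** *Assume (1). For every sequence $\sigma_n>0$ such that $h=\sigma_n/\sqrt n\to0$,*
$$
\bar f_n-f(q)=O_{\mathbb P}\Big(h+\frac1{\sqrt{nh}}+\frac1{nh}\Big). \tag{4}
$$

Since $nh=\sigma_n\sqrt n$, the first two terms of (4) are the second and third terms of (2).

**Corollary 3.1.** *Assume (1) and $\sigma_n/\sqrt n\to0$.*

1. *The bound (2) holds if and only if $\liminf_n\sigma_n\sqrt n>0$.*
2. *If $\sigma_n\sqrt n\to\infty$, then $\bar f_n\to f(q)$ in probability. This applies in particular when $C_1n^\alpha<\sigma_n<C_2n^\alpha$ with $C_1>0$ and $|\alpha|<1/2$.*

Farah et al. (2025) require $\sigma_n\sqrt n\to\infty$ in the discussion preceding their proposition, but do not repeat this condition in its statement. Part 1 shows that a lower bound on $\sigma_n$ is necessary, and it gives (2) for every sequence for which (2) is true. Part 2 contains their consistency corollary.

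## 4 Conclusion

The error bound of Farah et al. (2025) follows from Doob's inequality once the distance to the estimated quantile is measured on the probability scale. The proof needs no bound on $f'$, and it treats small and large values of $\sigma_n$ together. The best rate given by (2) or (4) is $n^{-1/3}$, for $\sigma_n$ of order $n^{1/6}$. Neither bound yields the parametric rate mentioned in the abstract of that paper, and we do not claim that rate.

## Supplemental material: proofs and technical details

### A.1 Preliminaries

Put $t_1=q+\tau$, $\eta=H(t_1)/2$ and $\|X\|=\sup_{t\le t_1}|X(t)|$. On $(-\infty,t_1]$ we have $1-F\ge2\eta$. The cumulative hazard $\Lambda=-\log(1-F)$ is therefore bounded and continuous there, with $dF=(1-F)\,d\Lambda$. Because $F$ is continuous, the jumps of $\bar N$ almost surely have size one.

We use the basic martingale property of censored data (Andersen et al., 1993, Sections II.3, II.4 and III.2). If $g$ is bounded, left-continuous and adapted to the filtration of the observations, then
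$$
t\mapsto\int_{-\infty}^t g\,(d\bar N-\bar Y d\Lambda),\qquad t\le t_1,
$$
is a martingale whose second moment at $t_1$ is $\mathbb E\int_{-\infty}^{t_1}g^2\,d\bar N$. This is usually stated for positive times, and the map $t\mapsto e^t$ transfers it to real times.

Let $J(t)=\mathbb 1_{t\le t_1,\ \bar Y(t)\ge\eta n}$. With the convention $0/0=0$, define
$$
M(t)=\int_{-\infty}^t J\,\frac{1-\hat F_-}{\bar Y}\,(d\bar N-\bar Yd\Lambda).
$$
For $g$ as above, Doob's $L^2$ inequality gives
$$
\mathbb E\Big\|\int_{-\infty}^{\,\cdot}g\,dM\Big\|^2\le4\,\mathbb E\int g^2J\,\frac{(1-\hat F_-)^2}{\bar Y^2}\,d\bar N\le\frac4{\eta n}\,\mathbb E\int g^2J\,d\hat F. \tag{5}
$$
By the law of large numbers, the event $\Omega_n=\{\bar Y(t_1)\ge\eta n\}$ has probability tending to one. On this event $dM=d\hat F-(1-\hat F)\,d\Lambda$ up to time $t_1$, that is,
$$
d\hat F=dF-(\hat F-F)\,d\Lambda+dM\qquad\text{on }(-\infty,t_1]. \tag{6}
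$$

The first lemma is classical, and we include its proof for completeness.

**Lemma A.1.** *We have $\|\hat F-F\|=O_{\mathbb P}(n^{-1/2})$ and $\hat q-q=O_{\mathbb P}(n^{-1/2})$.*

*Proof.* On $\Omega_n$, (6) and Gronwall's inequality give $\|\hat F-F\|\le e^{\Lambda(t_1)}\|M\|$. This is $O_{\mathbb P}(n^{-1/2})$ by (5) with $g=1$. Next, if $2\|\hat F-F\|/f(q)<x\le\tau$, then (1) and $F(q)=p$ give $\hat F(q-x)<p<\hat F(q+x)$. Hence $|\hat q-q|\le x$. $\square$

The second lemma deals with the random center of $k$.

**Lemma A.2.** *For a deterministic $\delta\ge1/(\eta n)$, let $w=\delta+|\hat F-p|$ and $U(t)=\int_{-\infty}^t dM/w_-$. Then*
$$
\mathbb E\|U\|^2\le\frac{32}{\eta n\delta},\qquad\text{and}\qquad\Big|\int k\,dM\Big|\le\|U\|\Big(2\bar f_n+\frac\delta h\Big)\quad\text{when }\hat q<\infty .
$$

*Proof.* Let $t$ be a jump time of $\hat F$ with $J(t)=1$. The jump is at most $1/\bar Y(t)\le\delta$. Thus $\delta+|x-p|\le2w(t-)$ for every $x\in(\hat F(t-),\hat F(t)]$. These intervals are disjoint, so
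$$
\int\frac{J\,d\hat F}{w_-^2}\le\int_{\mathbb R}\frac{4\,dx}{(\delta+|x-p|)^2}=\frac8\delta .
$$
The first claim follows from (5) with $g=1/w_-$.

The second claim is proved path by path. The functions $U$ and $kw$ are right-continuous and of bounded variation. Moreover, $U$ is constant after $t_1$ and $kw$ vanishes at $\pm\infty$. Integration by parts gives
$$
\int k\,dM=\int(kw)_-\,dU=-\int U\,d(kw).
$$
Now $d(kw)=k\,dw+wk'\,dt$ and $|dw|\le d\hat F$. The total variation of $kw$ is therefore at most
$$
\int k\,d\hat F+\int|k'|\,|\hat F-p|\,dt+\delta\int|k'|\,dt .
$$
By (3), each of the first two terms equals $\bar f_n$. The third equals $2\varphi(0)\delta/h\le\delta/h$. $\square$

### A.2 Proof of Proposition 3.2

We work on $\Omega_n\cap\{|\hat q-q|\le\tau/2\}$, whose probability tends to one. By (3) and (6),
$$
\bar f_n-f(q)=A_n+\int k\,dM,
$$
where
$$
A_n=\int k\,(f-f(q))\,dt-\int_{-\infty}^{t_1}k\,(\hat F-F)\,d\Lambda+\int_{(t_1,\infty)}k\,d(\hat F-F).
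$$

**The term $A_n$.** Since $z^2\varphi(z)\le1$, for $|t-q|>\tau$ we have
$$
k(t)\le \frac h{(t-\hat q)^2}\le\frac{4h}{(t-q)^2}.
$$
The third integral in $A_n$ is thus at most $4h/\tau^2$ in absolute value. For the first, we use the same bound when $|t-q|>\tau$, and (1) when $|t-q|\le\tau$. As $\int k\,|t-\hat q|\,dt\le h$, we obtain
$$
\int k\,|f-f(q)|\,dt\le L\big(h+|\hat q-q|\big)+\frac{4h}{\tau^2}+\frac{8hf(q)}\tau .
$$
In particular, $\int k\,dF$ is bounded. The second integral is at most $\|\hat F-F\|\,(2\eta)^{-1}\int k\,dF$ in absolute value. Lemma A.1 now gives $A_n=O_{\mathbb P}(h+n^{-1/2})$.

**The term $\int k\,dM$.** Fix $K\ge1/\eta$ and apply Lemma A.2 with $\delta=h+K/n$. Writing $e_n=|\bar f_n-f(q)|$, which is finite, we get
$$
e_n\le|A_n|+\|U\|\Big(2e_n+2f(q)+1+\frac K{nh}\Big).
$$
By Markov's inequality, outside an event of probability at most $512/(\eta K)$,
$$
\|U\|\le\frac14\sqrt{\frac K{n\delta}}\le\frac14\min\Big(1,\sqrt{\frac K{nh}}\Big).
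$$
We can then move the term $2\|U\|e_n\le e_n/2$ to the left-hand side, which yields
$$
e_n\le2|A_n|+\Big(f(q)+\frac12\Big)\sqrt{\frac K{nh}}+\frac K{2nh}.
$$
Since $K$ can be taken arbitrarily large, and $n^{-1/2}\le(nh)^{-1/2}$ once $h\le1$, this proves (4). $\square$

### A.3 Proof of Corollary 3.1

Part 2 is immediate from (4). If $\liminf nh>0$, then $1/(nh)=O((nh)^{-1/2})$, so (4) implies (2).

It remains to show that (2) fails otherwise. Let $r(s)$ be the number of observations equal to $s$, censored or not. Taking the product over the distinct observed times,
$$
\frac{\bar Y(t)}n=\prod_{s<t}\Big(1-\frac{r(s)}{\bar Y(s)}\Big)\le1-\hat F(t-).
$$
Every jump of $\hat F$ is therefore at least $1/n$. When $\hat q$ is finite it is a jump time, so (3) gives $\bar f_n\ge\varphi(0)/(nh)$.

If $nh\to0$ along a subsequence, it follows that $\sqrt{nh}\,|\bar f_n-f(q)|\to\infty$ in probability along that subsequence. The bound (2) would make the same quantity $O_{\mathbb P}(1)$ there, so (2) cannot hold. $\square$
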